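\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ov}{\bar v}
\DeclareMathOperator{\cnv}{cnv}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
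\DeclareMathOperator{\rank}{rank}

\title{\bf Which Subgradients Must Be Tested? Lower Bounds and Examples for Convexity Tests via Variational Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract}. Phat and Rockafellar proved that a locally Lipschitz or hypoconvex function on $\R^n$ is convex if its variational modulus of convexity is nonnegative at every point for every subgradient. We ask how far this can be improved by testing only the subgradients in a fixed set $T$. For locally Lipschitz functions, $T$ may omit one vector and no more. For hypoconvex functions whose graphs contain no line, testing variational convexity on $T$ suffices exactly when $T$ is dense. A parallel result holds for connected prox-regular sets with no line in their boundary. For all hypoconvex functions of two variables, testing variational convexity suffices exactly when $T$ meets every segment, and testing the modulus suffices exactly when $T$ meets every segment in a set of positive outer length. Both planar criteria fail for every $n\ge3$. We construct a nowhere convex analytic function with bounded Hessian whose gradients lie on a closed surface that meets each line in at most four points.}

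\section{Introduction}

Global guarantees in optimization usually rest on convexity, so it is useful to recognize convexity from local information. For nonsmooth functions and sets, criteria based on generalized second derivatives are given in \cite{ch11,clmn,cy19,phat}. They impose a condition at every point and for every subgradient there.

\medskip
Variational convexity \cite{r19} and its modulus $\cnv\ph(x|v)$ \cite{rtests} localize convexity in both the point $x$ and the subgradient $v$. Phat and Rockafellar \cite[Theorems~3.6 and 3.10]{pr} showed that a locally Lipschitz or hypoconvex function $\ph$ on $\R^n$ is convex if and only if
\[
\cnv\ph(x|v)\ge0\quad\text{for all }(x,v)\in\gph\partial\ph .
\]
For a closed set they need much less. Variational convexity of the indicator for the single normal $v=0$ gives local convexity, although one nonzero normal does not \cite[Theorem~5.1 and Example~5.2]{pr}.

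\medskip
This contrast raises the question studied here: which subgradients have to be tested? Fix $T\subset\R^n$ and examine only the pairs $(x,v)\in\gph\partial\ph$ with $v\in T$. We call $T$ a {\em V-test set} for a class of functions if variational convexity at these pairs forces every member of the class to be convex. We call $T$ an {\em M-test set} if a nonnegative modulus at these pairs does so. Every M-test set is a V-test set. Our results are the following.
\begin{itemize}
\item First, we prove a lower bound on the set of subgradients that reveal nonconvexity (Theorem~\ref{thm:main}). Let $\ph$ be nonconvex and either hypoconvex on every ball or the indicator of a connected prox-regular set. Then that set contains an open ball, unless the whole range of $\partial\ph$ is null and one subgradient persists along a full line. Hence, among functions that are hypoconvex on balls and have no line in their graph, the V-test sets are exactly the dense sets (Theorem~\ref{thm:dense}). Thus $\mathbb Q^n$ is a V-test set for them, and there are open M-test sets of arbitrarily small measure. For locally Lipschitz functions, only one vector can be omitted (Proposition~\ref{prop:lip}).
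\item Second, we find all test sets for the functions on $\R^2$ that are hypoconvex on balls, with no restriction on lines (Theorem~\ref{thm:plane}). The V-test sets are those that meet every segment. The M-test sets are those that meet every segment in positive outer length. So a closed set can be omitted from either test exactly when it contains no segment.
\item Third, we show that the planar criteria fail for all $n\ge3$ (Theorem~\ref{thm:three}). A closed set with at most four points on each line may be indispensable, even for analytic functions with bounded Hessian.
\end{itemize}

The closest earlier work is geometric. Chern and Lashof \cite{cl57} and Kuiper \cite{kuiper} detect the convexity of compact submanifolds from the critical points of generic height functions, and the compact case of our first result is in the spirit of their theory. The noncompact theorems of van Heijenoort \cite{vh}, Sacksteder \cite{sack} and do Carmo and Lima \cite{dcl} assume local convexity or semidefinite curvature at {\em every} point; see also the recent treatment in \cite{hyp}. Here the sets are unbounded and nonsmooth, and nothing is known outside a dense set of normals. The planar result uses the nonsmooth form, due to Kirchheim \cite{kirch} and Pakzad \cite{pak}, of the developability theorem of Hartman and Nirenberg \cite{hn}. Omitting points $x$ rather than subgradients $v$ is a different problem, studied in \cite{pokr}.

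\medskip
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:sets} proves a convexity theorem for prox-regular sets, and Section~\ref{sec:functions} derives the lower bound from it. Section~\ref{sec:dim} treats dimensions two and three. Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries from Variational Analysis}\label{sec:prelim}

We follow the terminology of \cite{pr,rw}. Functions $\ph\colon\R^n\to(-\infty,\infty]$ are proper and lower semicontinuous, $\partial\ph$ is the limiting subdifferential, and $N_\Omega=\partial\delta_\Omega$ is the limiting normal cone. Open and closed balls are written $B(x,r)$ and $\B(x,r)$. Segments have positive length. A function is {\em $s$-convex} if it becomes convex after $\frac s2\|\cdot\|^2$ is subtracted, and {\em hypoconvex} if it is $s$-convex for some $s\in\R$.

\begin{Definition}[variational convexity and its modulus \cite{r19,rtests}]
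The function $\ph$ is {\em variationally $s$-convex} at $\ox$ for $\ov\in\partial\ph(\ox)$ if there are a convex neighborhood $U\times V$ of $(\ox,\ov)$, a number $\eps>0$ and an $s$-convex function $\widehat\ph$, with $\widehat\ph\le\ph$ on $U$, such that
\[
(U\times V)\cap\gph\partial\widehat\ph=\{(x,v)\in(U\times V)\cap\gph\partial\ph\mid\ph(x)<\ph(\ox)+\eps\}
\]
and $\widehat\ph(x)=\ph(x)$ at these pairs. The case $s=0$ is {\em variational convexity}. The supremum of the admissible $s$ is $\cnv\ph(\ox|\ov)$.
\end{Definition}

We use three immediate consequences. If $\ph$ is $s$-convex near $\ox$, it is variationally $s$-convex there for every subgradient. If $\ph$ is variationally convex at $\ox$ for $\ov$, then $\ox$ is a local minimizer of $\ph-\la\ov,\cdot\ra$. If $\cnv\ph(\ox|\ov)\ge0$, then
\begin{equation}\label{eq:second}
\liminf_{y\to\ox,\ y\ne\ox}\frac{\ph(y)-\ph(\ox)-\la\ov,y-\ox\ra}{\|y-\ox\|^2}\ge0 .
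\end{equation}
Put $X_v:=\{x\mid v\in\partial\ph(x)\}$. Our lower bounds concern the set
\[
\Sigma(\ph):=\{v\in\R^n\mid\text{some }x\in X_v\text{ is not a local minimizer of }\ph-\la v,\cdot\ra\}.
\]
For each $v\in\Sigma(\ph)$, variational convexity fails at some point of $X_v$.

\medskip
We call a nonempty closed set $\Omega$ {\em prox-regular} if it is prox-regular at each of its points. By compactness, this means that for each $R>0$ there is $\rho>0$ with
\begin{equation}\label{eq:proxset}
\la v,y-x\ra\le\tfrac\rho2\|v\|\,\|y-x\|^2\quad\text{for }x\in\Omega\cap\B(0,R),\ v\in N_\Omega(x),\ y\in\Omega .
\end{equation}
Then $N_\Omega$ has closed graph and convex values, and the projection $P_\Omega$ is single-valued and continuous on an open neighborhood of $\Omega$ \cite{prt}. Projecting short segments shows that $\Omega$ is locally path-connected. If $x\in\Omega$, $t>0$ and $y=P_\Omega(x+tw)$, then $\|x+tw-y\|\le t\|w\|$, that is,
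\begin{equation}\label{eq:ascent}
\|y-x\|^2\le2t\la w,y-x\ra .
\end{equation}
So this step never decreases $\la w,\cdot\ra$, and it strictly increases it when $w\notin N_\Omega(x)$.

\begin{Definition}[two classes of functions]
The class $\cH_n$ consists of the functions on $\R^n$ that are hypoconvex on every ball, with a constant that may depend on the ball. The class $\cS_n$ consists of the indicators of connected prox-regular subsets of $\R^n$.
\end{Definition}

The class $\cH_n$ contains the hypoconvex functions and the lower-$\mathcal C^2$ functions on $\R^n$ \cite[Theorem~10.33]{rw}. Every $\ph\in\cH_n\cup\cS_n$ has a connected prox-regular epigraph. For $\cS_n$ this is clear. For $\cH_n$, the part of the epigraph over a closed ball is the image of a closed convex set under a smooth diffeomorphism $(x,\alpha)\mapsto(x,\alpha-\frac\rho2\|x\|^2)$.

The next lemma is the standard Minty parametrization by Moreau envelopes, in the form we need. Write $\Lambda:=\gph\partial\ph$ and $\Lambda_R:=\Lambda\cap(B(0,R)\times B(0,R))$.

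\begin{Lemma}[charts for the subgradient graph]\label{lem:chart}
Let $\ph\in\cH_n\cup\cS_n$. Then $\Lambda$ is closed. For each $R\in\N$ and all small $\lambda>0$, the map $(x,v)\mapsto x+\lambda v$ is bi-Lipschitz from $\Lambda_R$ onto a bounded open set $U_R$, and there is $u_R\in\mathcal C^{1,1}(U_R)$ with $\nabla u_R(x+\lambda v)=v$ for $(x,v)\in\Lambda_R$.
\end{Lemma}
\begin{proof}
For both classes and each $R$ there is $\rho>0$ such that
\begin{equation}\label{eq:hypo}
\ph(y)\ge\ph(x)+\la v,y-x\ra-\tfrac\rho2\|y-x\|^2\quad\text{for }(x,v)\in\Lambda_R,\ y\in\B(0,R).
\end{equation}
Passing to the limit in this inequality, with $R$ large, shows that $\Lambda$ is closed.

Let $\lambda\le1/(2\rho)$. Adding \eqref{eq:hypo} for two pairs gives $\la v-v',x-x'\ra\ge-\rho\|x-x'\|^2$. Hence $\|x-x'\|\le2\|(x+\lambda v)-(x'+\lambda v')\|$, and the map is bi-Lipschitz.

For $(x,v)\in\Lambda_R$ and $z=x+\lambda v$, \eqref{eq:hypo} shows that $x$ is the only minimizer of $\ph+\frac1{2\lambda}\|\cdot-z\|^2$ over $\B(0,R)$. If $z'$ is near $z$, every corresponding minimizer $x'$ is near $x$, so $(x',(z'-x')/\lambda)\in\Lambda_R$. Thus $U_R$ is open. Let $u_R(z)$ be the minimum value. Since the minimizer is unique, $\nabla u_R(z)=(z-x)/\lambda=v$ \cite[Example~10.32]{rw}.
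\end{proof}

Fix one such $\lambda=\lambda_R$ for each $R$. Call a pair $(\ox,\ov)$ {\em nondegenerate} if, for some $R$, it lies in $\Lambda_R$ and $\nabla u_R$ has an invertible derivative at $\ox+\lambda_R\ov$.

\begin{Lemma}[nondegenerate pairs]\label{lem:sard}
Let $\ph\in\cH_n\cup\cS_n$.
\begin{itemize}
\item[\bf(i)] For almost every $\ov\in\R^n$, all pairs $(\ox,\ov)\in\Lambda$ are nondegenerate.
\item[\bf(ii)] If $(\ox,\ov)$ is nondegenerate, there are $r,\kappa>0$ such that
\[
\emptyset\ne X_v\cap\B(\ox,r)\subset\B(\ox,\kappa\|v-\ov\|)\quad\text{for all $v$ near $\ov$}.
\]
\item[\bf(iii)] If $(\ox,\ov)$ is nondegenerate and \eqref{eq:second} holds, then $\ox$ is a local minimizer of $\ph-\la\ov,\cdot\ra$.
\end{itemize}
\end{Lemma}
\begin{proof}
By Rademacher's theorem and the area formula, $\nabla u_R$ maps the set where it has no invertible derivative to a null set. This gives (i). In (ii), the inclusion follows from the first-order expansion of $\nabla u_R$. Nonemptiness follows from the same expansion and Brouwer's theorem.

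For (iii), let $\ox=0$, put $f:=\ph-\ph(0)-\la\ov,\cdot\ra$, and fix $0<\eps<1/(32\kappa)$. Suppose that $f(y_0)\le0$ for some $y_0$ with $t:=\|y_0\|>0$ sufficiently small. By \eqref{eq:second}, $f\ge-4\eps t^2$ on $\B(y_0,t)$. A minimizer $y$ of $f+16\eps\|\cdot-y_0\|^2$ over this ball therefore satisfies $\|y-y_0\|\le t/2$. Hence $v:=\ov-32\eps(y-y_0)\in\partial\ph(y)$. Now (ii) gives $t/2\le\|y\|\le16\kappa\eps t$, a contradiction.
\end{proof}

Finally, we quote the $\mathcal C^{1,1}$ case of a theorem of Jerrard and Pakzad. For $n=2$ it goes back to \cite{kirch,pak}, and for $k=0$ it is trivial.

\begin{Lemma}[developability {\cite[Theorem~4]{jp}}]\label{lem:jp}
Let $U\subset\R^n$ be bounded and open, let $0\le k<n$, and let $u\in\mathcal C^{1,1}(U)$ satisfy $\rank\nabla^2u\le k$ almost everywhere. Then $U$ is a disjoint union $F_0\cup\dots\cup F_k$ with the following properties. Each set $O_j:=F_0\cup\dots\cup F_j$ is open. Through each $z\in F_j$ passes an affine subspace $E$ of dimension $n-j$ such that $\nabla u$ is constant on the component of $E\cap O_j$ containing $z$.
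\end{Lemma}

\section{Convexity of Sets via Dense Families of Normals}\label{sec:sets}

In this section we prove the geometric theorem on which the lower bound rests. We start with two lemmas on a compact set $K$. Let $G$ be a compact convex set of positive dimension whose relative boundary $S$ lies in $K$. Let $\Gamma$ be the family of continuous maps $\gamma\colon G\to K$ that fix $S$ pointwise, and put
\[
m(w):=\sup_{\gamma\in\Gamma}\ \min_{\xi\in G}\la w,\gamma(\xi)\ra,\qquad\mu(w):=\min_{x\in S}\la w,x\ra .
\]
If $\Gamma\ne\emptyset$, both functions are finite and Lipschitz. The choice of a minimal face below adapts Kuiper's method of top-sets \cite{kuiper}. The minimax scheme is that of the saddle point theorem \cite{rab}.

\begin{Lemma}[linking in nonconvex sets]\label{lem:link}
If $K$ is compact and nonconvex, then $G$ can be chosen so that $m(w)<\mu(w)$ for all $w$ in a nonempty open set.
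\end{Lemma}
\begin{proof}
Among the faces of $\conv K$ not contained in $K$, let $G$ have the least dimension. Extreme points of $\conv K$ lie in $K$, so $\dim G\ge1$. The set $S$ is a union of faces of smaller dimension, so $S\subset K$.

Pick $a\in G\setminus K$, let $\pi$ be the orthogonal projection onto the affine hull of $G$, and put $Z:=K\cap\pi^{-1}(a)$. Since $G$ does not retract onto $S$, we have $a\in\pi(\gamma(G))$ for every $\gamma\in\Gamma$. Thus $m(w)\le\sup_Z\la w,\cdot\ra$. Also $Z\cap G=\emptyset$, and hence $(\conv Z)\cap G=\emptyset$ because $G$ is a face. The vectors $w$ with $\sup_Z\la w,\cdot\ra<\min_G\la w,\cdot\ra$ therefore form a nonempty open set.
\end{proof}

\begin{Lemma}[minimax points]\label{lem:minimax}
Let $K$ be compact and prox-regular, $\Gamma\ne\emptyset$ and $m(w)<\mu(w)$. Then there is $x\in K$ with $w\in N_K(x)$ and $\la w,x\ra=m(w)$ that is not a local maximizer of $\la w,\cdot\ra$ on $K$.
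\end{Lemma}
\begin{proof}
Write $m=m(w)$ and $A:=\{x\in K\mid\la w,x\ra>m\}$. Take a continuous $\eta\colon K\to[0,1]$ with $\eta=0$ on $S$ and $\eta=1$ on $K\setminus A$. For a small $\tau>0$ put $\Psi(x):=P_K(x+\tau\eta(x)w)$.

Choose $\gamma_j\in\Gamma$ with $\min_G\la w,\gamma_j\ra\to m$. Since $\Psi\circ\gamma_j\in\Gamma$, the set $(\Psi\circ\gamma_j)^{-1}(A)$ is a proper relatively open subset of $G$ containing $S$. It has a boundary point $\xi_j$ relative to the connected set $G$. Put $x_j:=\gamma_j(\xi_j)$ and $y_j:=\Psi(x_j)$. Then $y_j\in\cl A$ and
\[
m=\la w,y_j\ra\ge\la w,x_j\ra\ge\min_G\la w,\gamma_j\ra\to m .
\]
So $\eta(x_j)=1$, and $y_j-x_j\to0$ by \eqref{eq:ascent}. A common cluster point $x$ satisfies $x=P_K(x+\tau w)$, $\la w,x\ra=m$ and $x\in\cl A$, as required.
\end{proof}

These lemmas suffice for compact sets. An unbounded set must be cut by a hyperplane, and the minimax points may then lie on the cut, where we have no hypothesis. The next proposition handles this by tilting the functional along the normal of the cut.

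\begin{Proposition}[convexity of caps]\label{prop:cap}
Let $\Omega$ be closed, and suppose that $\Sigma(\delta_\Omega)$ has empty interior. Let $h=\la v,\cdot\ra$ with $v\ne0$. Let $K\subset\Omega\cap\{h\ge c\}$ be a compact prox-regular set that coincides with $\Omega$ near each point of $K\cap\{h>c\}$. Suppose there is a homotopy $H\colon K\times[0,1]\to K$ from the identity to a constant map with $h(H(x,t))>c$ for all $t>0$. Then $K$ is convex.
\end{Proposition}
\begin{proof}
Translate so that $c=0$, and suppose that $K$ is nonconvex. Take $G$ from Lemma~\ref{lem:link}. By Lemma~\ref{lem:sard}(i),(ii), applied to $\delta_K$, we can choose $w$ with $m(w)<\mu(w)$ for which the compact set
\[
C:=\{x\in K\mid w\in N_K(x)\}
\]
is discrete, hence finite.

Fix $a$ in the relative interior of $G$. The formula $\gamma((1-t)x+ta):=H(x,t)$, for $x\in S$ and $t\in[0,1]$, defines a member of $\Gamma$. On the compact set $\gamma(G)$ we have $h\ge0$, with equality only at points of $S$. Consequently
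\[
\liminf_{s\to\infty}m(w+sv)\ge\mu(w).
\]
By continuity, each $\alpha\in(m(w),\mu(w))$ equals $m(w+sv)$ for some $s>0$. Moreover, $\alpha<\mu(w)\le\mu(w+sv)$.

Take $w_j\to w+sv$ with $w_j\notin\Sigma(\delta_\Omega)$. For large $j$, Lemma~\ref{lem:minimax} gives $x_j\in K$ with $w_j\in N_K(x_j)$ and $\la w_j,x_j\ra=m(w_j)$ that is not a local maximizer of $\la w_j,\cdot\ra$ on $K$. The choice of $w_j$ forces $h(x_j)=0$. A cluster point $x$ then satisfies
\[
h(x)=0,\qquad w+sv\in N_K(x),\qquad\la w,x\ra=\alpha .
\]
The convex cone $N_K(x)$ also contains $-v$, so $x\in C$. Thus $\la w,\cdot\ra$ takes infinitely many values on the finite set $C$, a contradiction.
\end{proof}

We now let a cap grow until it exhausts the set, as van Heijenoort \cite{vh} did for locally convex hypersurfaces.

\begin{Theorem}[convexity from a dense family of normals]\label{thm:set}
Let $\Omega$ be a connected prox-regular set such that $\Sigma(\delta_\Omega)$ has empty interior. If some linear function has a strict local maximizer on $\Omega$, then $\Omega$ is convex.
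\end{Theorem}
\begin{proof}
Translate so that $0\in\Omega$ and $\la v_0,x\ra<0$ for all $x\in\Omega$ with $0<\|x\|\le r_1$. For $h=\la v_0,\cdot\ra$, choose successively $c_1<0$, $r_0\in(0,r_1)$ and $c_0\in(c_1,0)$ so that $P_\Omega$ is single-valued and continuous on $\B_0:=\B(0,r_0)$ and
\[
h<c_1\text{ on }\Omega\cap\{\|x\|=r_1\},\qquad h>c_1\text{ on }P_\Omega(\B_0),\qquad h<c_0\text{ on }\Omega\cap\{\|x\|=r_0\}.
\]
These strict inequalities on compact sets persist for $h=\la v,\cdot\ra$ with $v$ near $v_0$. Fix such a $v\ne0$ outside $\Sigma(\delta_\Omega)$.

For $c<0$, let $D_c$ be the component of $\Omega\cap\{h>c\}$ containing $0$, and put $K_c:=\cl D_c$. Each $D_c$ is path-connected and open in $\Omega$. Since paths are compact,
\begin{equation}\label{eq:union}
D_c=\bigcup_{c<c'<0}D_{c'},\qquad\Omega=\bigcup_{c<0}D_c .
\end{equation}
Let $I:=\{c<0\mid D_c\text{ is bounded}\}$. Our choices give $D_{c_0}\subset\B_0$, $P_\Omega(\B_0)\subset D_{c_1}$ and $[c_1,0)\subset I$.

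\medskip\noindent{\em Step 1: the caps $K_c$, $c\in I$, are prox-regular and can be enlarged.}
A point $x\in K_c\setminus D_c$ has $h(x)=c$ and is a limit of higher points. Since $v\notin\Sigma(\delta_\Omega)$,
\begin{equation}\label{eq:rim}
v\notin N_\Omega(x)\quad\text{for all }x\in K_c\setminus D_c .
\end{equation}
Choose $\tau>0$ so that $\Phi_t(y):=P_\Omega(y+tv)$ is defined and continuous for $t\in[0,\tau]$ and $y\in\Omega$ near $K_c$. By \eqref{eq:ascent}, $\Phi_t$ maps $D_c$ into itself, and hence $K_c$ into itself. By \eqref{eq:rim}, $\Phi_t(K_c)\subset D_c$ for $t>0$.

Let $y\in\Omega\cap\{h\ge c\}$ be near a point of $K_c\setminus D_c$. Then $v\notin N_\Omega(y)$ and $\Phi_\tau(y)\in D_c$. The path $\Phi_t(y)$, $0<t\le\tau$, lies in $\{h>c\}$ and so in $D_c$, whence $y\in K_c$. Thus $K_c$ is relatively open in $\Omega\cap\{h\ge c\}$.

By \eqref{eq:rim} and the intersection rule \cite[Theorem~6.42]{rw}, each normal to $K_c$ at $x\in K_c\setminus D_c$ has the form $q-tv$ with $q\in N_\Omega(x)$ and $t\ge0$. Compactness and \eqref{eq:rim} give a constant $L$ with $\|q\|\le L\|q-tv\|$ for all such $x,q,t$. As $\la-tv,y-x\ra\le0$ for $y\in K_c$, the set $K_c$ inherits \eqref{eq:proxset}.

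Next take a bounded open set $O\supset K_c$ with $(\cl O)\cap\Omega\cap\{h\ge c\}=K_c$. For some $c'<c$ we have $h<c'$ at all points of $\Omega$ on the boundary of $O$. Hence $D_{c'}\subset O$. We have shown that
\begin{equation}\label{eq:grow}
\text{for each $c\in I$ there is $c'\in I$ with $c'<c$ and }D_{c'}\cap\{h\ge c\}\subset K_c .
\end{equation}

\noindent{\em Step 2: $K_c$ is convex if $c\in I$ and $c\le c_1$.}
Let $y\in D_c\setminus D_{c_0}$ and $b:=\sup\{c'\mid y\in D_{c'}\}\in[c,c_0]$. Then $y\notin D_b$ by \eqref{eq:union}, while $h(y)\ge b$ and so $y\in K_b$ by \eqref{eq:grow}. Together with \eqref{eq:rim}, this shows that $v\notin N_\Omega(y)$ throughout the compact set $K_c\setminus D_{c_0}$.

Hence $\Phi_\tau$ raises $h$ by at least a fixed positive amount on that set. It also maps $D_{c_0}$ into itself. So some iterate $\Phi_\tau^j$, $j\ge1$, maps $K_c$ into $D_{c_0}\subset\B_0$. Concatenate the homotopies $\Phi_t\circ\Phi_\tau^i$, $0\le i<j$, and follow them by $y\mapsto P_\Omega((1-t)y)$, which stays in $D_{c_1}\subset D_c$. This is a homotopy as in Proposition~\ref{prop:cap}, so $K_c$ is convex.

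\medskip\noindent{\em Step 3: the caps exhaust $\Omega$.}
Suppose that $b:=\inf I$ is finite. By \eqref{eq:grow}, $b\notin I$ and $b<c_1$. The set $D_b$ is the increasing union of the $K_c$ with $b<c\le c_1$, so it is convex. Then $(c_0/b)D_b$ is a convex subset of $\Omega\cap\{h>c_0\}$ containing $0$, and so lies in $D_{c_0}$. Thus $D_b$ is bounded, a contradiction. Therefore $I=(-\infty,0)$, and $\Omega$ is convex by \eqref{eq:union}.
\end{proof}

\section{Convexity of Functions via Dense Families of Subgradients}\label{sec:functions}

It remains to see what happens when no tilt of the function has a strict local minimizer. For this we transfer Lemma~\ref{lem:jp} to the subgradient graph.

\begin{Lemma}[complete rulings]\label{lem:ruling}
Let $\ph\in\cH_n\cup\cS_n$ and $0\le k<n$. Suppose that $\rank\nabla^2u_R\le k$ almost everywhere, for every $R$. If $x\in X_v$, then $X_v$ contains either a disc of dimension $n-k+1$ centered at $x$ or an affine subspace of dimension $n-k$ through $x$. Moreover, $\ph-\la v,\cdot\ra$ is constant on every affine subspace contained in $X_v$.
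\end{Lemma}
\begin{proof}
Suppose that there is no such disc, and take $R>\max\{\|x\|,\|v\|\}$. In Lemma~\ref{lem:jp} for $u_R$, the point $z=x+\lambda_Rv$ must belong to $F_k$. So there is a linear subspace $E_R$ of dimension $n-k$ such that $\nabla u_R=v$ on the component $Q$ of $(z+E_R)\cap U_R$ containing $z$.

The set $Q-\lambda_Rv$ lies in $X_v$ and is relatively open in $(x+E_R)\cap B(0,R)$. It is also relatively closed there, since $\Lambda$ is closed. Hence $(x+E_R)\cap B(0,R)\subset X_v$. A subsequential limit $E$ of the $E_R$ satisfies $x+E\subset X_v$.

For the last assertion, \eqref{eq:hypo} applied in both directions shows that $\ph-\la v,\cdot\ra$ has zero derivative along the subspace.
\end{proof}

\begin{Theorem}[lower bound for the subgradients that reveal nonconvexity]\label{thm:main}
Let $\ph\in\cH_n\cup\cS_n$ be nonconvex. Then exactly one of the following holds.
\begin{itemize}
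\item[\bf(i)] $\Sigma(\ph)$ contains an open ball. For every $v$ in this ball, $\ph$ fails to be variationally convex for $v$ at some $x\in X_v$. For almost every $v$ in it, $\cnv\ph(x|v)<0$ at some $x\in X_v$.
\item[\bf(ii)] The range of $\partial\ph$ is a null set, and $X_v$ contains a full line for some $v\ne0$. The function $\ph$ is finite and affine on this line.
\end{itemize}
\end{Theorem}
\begin{proof}
The alternatives exclude each other. The last two claims in (i) follow from the first by the definition of $\Sigma(\ph)$ and Lemma~\ref{lem:sard}(i),(iii). So assume that $\Sigma(\ph)$ has empty interior.

We first show that there is no nondegenerate pair. Suppose that $(\ox,\ov)$ is one. By Lemma~\ref{lem:sard}(ii), there is $v\notin\Sigma(\ph)$ for which the compact set $C:=X_v\cap\B(\ox,r)$ is nonempty and lies in $B(\ox,r)$. Put $f:=\ph-\la v,\cdot\ra$, let $\alpha:=\min_Cf$, and let $M$ be the compact set where this minimum is attained.

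Each point of $M$ is a local minimizer of $f$, so $f\ge\alpha$ on an open set $O$ with $M\subset O\subset B(\ox,r)$. Any point of $O$ with $f=\alpha$ is a local minimizer and hence lies in $M$. So for a compact neighborhood $Q\subset O$ of $M$, the infimum of $f$ over the boundary of $Q$ exceeds $\alpha$. For $v'$ near $v$, all minimizers of $\ph-\la v',\cdot\ra$ over $Q$ are therefore interior. For almost every $v'$ there is only one, because the minimizers are subgradients at $v'$ of the finite convex function $(\ph+\delta_Q)^*$. Thus some linear function $\la(v',-1),\cdot\ra$ has a strict local maximizer on $\Omega:=\epi\ph$.

By \eqref{eq:proxset}, no normal to $\Omega$ has a positive last coordinate, and $(w,-1)$ is normal only at the points $(x,\ph(x))$ with $x\in X_w$. Hence the dense set
\[
(\R^n\times(0,\infty))\cup\{t(w,-1)\mid t>0,\ w\notin\Sigma(\ph)\}
\]
misses $\Sigma(\delta_\Omega)$. Theorem~\ref{thm:set} makes $\Omega$ convex, a contradiction.

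So no pair is nondegenerate, and the range of $\partial\ph$ is null by Lemma~\ref{lem:sard}(i). Let $k\ge0$ be the least integer such that $\rank\nabla^2u_R\le k$ almost everywhere for all $R$. Then $k<n$. Also $k\ge1$, since otherwise $\ph$ would be affine by Lemma~\ref{lem:ruling}.

For some $R$ the rank equals $k$ on a set of positive measure. Since $\nabla^2u_R=0$ almost everywhere on $\{\nabla u_R=0\}$, there is a point $z=x+\lambda_Rv$ of rank $k$ with $(x,v)\in\Lambda_R$ and $v\ne0$. The kernel of $\nabla^2u_R(z)$ has dimension $n-k$, so $X_v$ contains no disc of dimension $n-k+1$ centered at $x$. Lemma~\ref{lem:ruling} now gives (ii).
\end{proof}

The words ``almost every'' in (i) cannot be dropped, as the following construction shows.

\begin{Example}[the modulus can miss any null set of slopes]\label{ex:null}
Let $N\subset[0,1]$ be null. Take open sets $G_j\supset N$ of measure at most $2^{-j}$, and put
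\[
\theta(p):=\int_p^1\Big(1+\sum_{j\ge1}\chi_{G_j}(s)\Big)\,ds\quad(0\le p\le1),\qquad\ell:=\theta(0).
\]
Let $g_N\colon\R\to\R$ have derivative $1+t$ for $t\le0$, derivative $\theta^{-1}(t)$ for $0\le t\le\ell$, and derivative $t-\ell$ for $t\ge\ell$. Then $g_N'$ is $1$-Lipschitz, and $g_N$ is nonconvex with quadratic growth. It is convex near every $t$ with $g_N'(t)\notin[0,1]$.

The integrand tends to $\infty$ at each point of $N$. So if $g_N'(t)\in N$, then for every $\eps>0$ the function $g_N$ is $(-\eps)$-convex near $t$. Its modulus at such a point is nonnegative.
\end{Example}

\begin{Theorem}[test sets in the absence of lines]\label{thm:dense}
Let $T\subset\R^n$.
\begin{itemize}
\item[\bf(i)] For the functions in $\cH_n$ whose graph contains no line, $T$ is a V-test set if and only if it is dense.
\item[\bf(ii)] Let $n\ge2$. For the indicators of connected prox-regular sets whose boundary contains no line, $T$ is a V-test set if and only if $0\in T$ or the directions of the nonzero vectors of $T$ are dense in the unit sphere.
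\item[\bf(iii)] If $T$ has positive outer measure in every open ball, it is an M-test set for both classes. No countable set is an M-test set for the class in {\bf(i)}.
\end{itemize}
\end{Theorem}
\begin{proof}
In both classes, alternative (ii) of Theorem~\ref{thm:main} is impossible. For sets, this is because nonzero normals occur only on the boundary. Alternative (i) then gives sufficiency in (i) and (iii). It also gives sufficiency of dense directions in (ii), since $\Sigma(\delta_\Omega)$ is invariant under positive scaling. If $0\in T$, a set passing the test is locally convex by \cite[Theorem~5.1]{pr}, and a closed connected locally convex set is convex \cite{tietze}.

For necessity in (i), suppose that $T$ misses a ball around $\ov$. Take a smooth $\psi$ supported in the unit ball with $\nabla^2\psi(0)=-2I$, and put
\[
\ph(x):=\tfrac12\|x\|^2+\la\ov,x\ra+\eps^2\psi(x/\eps).
\]
This function is nonconvex, has bounded Hessian, and has no line in its graph. It is locally convex outside $\B(0,\eps)$, and $\nabla\ph=\ov+O(\eps)$ on that ball. For small $\eps$ it passes the test on $T$.

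For necessity in (ii), suppose that $0\notin T$ and that the directions of $T$ miss a neighborhood of a unit vector $\nu$. Take the epigraph of the same function on $\R^{n-1}$, with $\ov=0$, and rotate it so that $(0,-1)$ goes to $\nu$. For small $\eps$, this set is locally convex at every point that has a normal in $T$.

Finally, let $T$ be countable, and let $N$ be the set of first coordinates of its elements that lie in $[0,1]$. The nonconvex function $g_N(x_1)+x_2^2+\dots+x_n^2$ belongs to the class in (i) and has nonnegative modulus for all subgradients in $T$.
\end{proof}

The class in (i) contains all level-bounded functions in $\cH_n$. In contrast, the locally Lipschitz theorem of \cite{pr} admits almost no improvement of this kind.

\begin{Proposition}[test sets for locally Lipschitz functions]\label{prop:lip}
For the locally Lipschitz functions on $\R^n$, a set $T$ is a test set of either kind if and only if $\R^n\setminus T$ has at most one element.
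\end{Proposition}
\begin{proof}
If $a\ne b$ lie outside $T$, the nonconvex function $\min\{\la a,\cdot\ra,\la b,\cdot\ra\}$ has no limiting subgradient in $T$.

Conversely, after subtracting a linear function, assume that $\cnv\ph(x|v)\ge0$ for all subgradients $v\ne0$. If $\ph$ is nonconvex, some restriction $g(t)=\ph(a+td)$ exceeds its chord over $[0,1]$ somewhere. Choose $\beta\ne0$ near the slope of the chord and a small $\eps\in(0,|\beta|/2)$. Then $g(t)-\beta t+\eps t^2$ attains its maximum over $[0,1]$ at an interior point $t_0$. For small $s$,
\[
g(t_0+s)+g(t_0-s)-2g(t_0)\le-2\eps s^2 .
\]
So \eqref{eq:second} fails at $\ox=a+t_0d$ for every $\ov$, and therefore $\partial\ph(\ox)=\{0\}$. By \cite[Theorem~9.18]{rw}, $\ph$ is differentiable at $\ox$ with zero gradient. This gives $\beta=2\eps t_0$, a contradiction.
\end{proof}

\begin{Remark}[on the assumptions and on derivative tests]
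Excluding lines does not make dense sets sufficient for locally Lipschitz functions. For a unit vector $e$, the function $\min\{\|x-e\|^2,\|x+e\|^2\}$ is variationally convex for all subgradients outside two hyperplanes.

At a prox-regular pair, the formulas of \cite{rtests} express the modulus through each of the four generalized second derivatives used in \cite[Section~4]{pr}. Our statements on M-test sets in $\cH_n$ therefore apply to those derivative tests as well, at level $s=0$.
\end{Remark}

\section{Convexity Tests in Dimensions Two and Three}\label{sec:dim}

We now allow lines in the graph. In the plane, the functions in the second alternative of Theorem~\ref{thm:main} can be described completely.

\begin{Theorem}[characterization of planar test sets]\label{thm:plane}
If $\ph\in\cH_2$ is nonconvex, then $\Sigma(\ph)$ contains a segment. For the class $\cH_2$, and also for its subclass of hypoconvex functions, the following hold.
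\begin{itemize}
\item[\bf(i)] $T$ is a V-test set if and only if it meets every segment.
\item[\bf(ii)] $T$ is an M-test set if and only if it meets every segment in a set of positive outer length.
\end{itemize}
\end{Theorem}
\begin{proof}
We begin with necessity. Suppose that $a\ne b$ and that $N:=\{p\in[0,1]\mid a+p(b-a)\in T\}$ is null. By Example~\ref{ex:null}, the function $\la a,x\ra+g_N(\la b-a,x\ra)$ is hypoconvex and nonconvex, and its modulus is nonnegative for all subgradients in $T$. If $N=\emptyset$, it is variationally convex for all of them.

For the other assertions, let $\ph\in\cH_2$ be nonconvex. In alternative (i) of Theorem~\ref{thm:main} we are done. Indeed, a ball contains segments, and by Fubini's theorem a set with positive outer length in every segment has positive outer measure in every ball. So assume alternative (ii). Then no pair is nondegenerate, by Lemma~\ref{lem:sard}(ii), and Lemma~\ref{lem:ruling} applies with $k=1$. Thus every boundary point of a closed set $X_v$ lies on a line contained in $X_v$.

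If $L\subset X_v$ and $L'\subset X_{v'}$ are lines with $v\ne v'$, they are parallel. Otherwise, for small $\lambda$, the lines $L+\lambda v$ and $L'+\lambda v'$ would meet near the point $L\cap L'$, against the injectivity in Lemma~\ref{lem:chart}.

Since $\ph$ is not affine, Lemma~\ref{lem:ruling} shows that some $\nabla u_R$ takes different values $v,v'$ at the ends of a segment in $U_R$. The last point of the segment with value $v$ and the first with value $v'$ give boundary points of $X_v$ and $X_{v'}$. So lines occur for at least two subgradients, and all lines contained in the sets $X_w$, $w\in\R^2$, share a unit direction $\xi$.

Let $x\in X_v$, with $v$ arbitrary. The line $x+\R\xi$ either contains a boundary point of $X_v$ or lies in its interior. In both cases it lies in $X_v$, and
\begin{equation}\label{eq:affine}
\ph(x+t\xi)=\ph(x)+t\la v,\xi\ra\quad\text{for all }t\in\R .
\end{equation}
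It follows that $\nabla u_R$ is locally invariant under translations along $\xi$. So $u_R(z+t\xi)-u_R(z)$ is locally independent of $z$, and $\la\nabla u_R,\xi\ra$ is locally constant. Hence $\la v,\xi\ra$ takes only countably many values on $\Lambda$.

Let $D$ be the relative interior of the convex set $\dom\ph$. It is invariant under translations along $\xi$. The restriction of $\ph$ to $D$ is continuous, and $\partial\ph$ is nonempty on $D$. By \eqref{eq:affine}, the continuous function $\ph(x+\xi)-\ph(x)$ takes countably many values on $D$, so it equals a constant $\sigma$. As for closed convex functions, the values of $\ph$ on $\cl D$ are limits along segments from $D$. With $e$ a unit vector orthogonal to $\xi$, we obtain
\[
\ph(x)=\sigma\la\xi,x\ra+g(\la e,x\ra)\quad\text{for all }x\in\R^2,
\]
where $g\in\cH_1$ is nonconvex.

In one variable, alternative (ii) of Theorem~\ref{thm:main} cannot occur. So $\Sigma(g)$ contains an open interval $J$, and $\Sigma(\ph)\supset\sigma\xi+Je$. This proves the first assertion and (i). By Lemma~\ref{lem:sard}, for almost every $p\in J$ there is $t$ with $p\in\partial g(t)$ at which \eqref{eq:second} fails for $g$. Then \eqref{eq:second} fails for $\ph$ at $(te,\sigma\xi+pe)$, so the modulus is negative there. This proves (ii).
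\end{proof}

Thus in the plane one may omit a circle, or a totally disconnected compact set of positive area. In three variables there are entire functions with singular Hessian whose graphs are not cylinders, such as Sacksteder's $x_1\cos x_3+x_2\sin x_3$ \cite{sack}. Its gradient range is a union of lines, however, so it does not refute the segment criterion. We need a gradient range with no segment in it, together with a global bound on the Hessian. We prescribe the range and recover the function by a Legendre transform, in the spirit of the Gauss parametrization \cite{dg}.

\begin{Theorem}[failure of the segment criterion]\label{thm:three}
For every $n\ge3$ there are a closed set $W\subset\R^n$ and a real-analytic function $\ph\colon\R^n\to\R$ with the following properties.
\begin{itemize}
\item[\bf(i)] Every line meets $W$ in at most four points.
\item[\bf(ii)] $\nabla\ph(\R^n)=W$.
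\item[\bf(iii)] $\nabla^2\ph$ is bounded and has a negative eigenvalue at every point.
\end{itemize}
Hence $\R^n\setminus W$ is neither a V-test set nor an M-test set for hypoconvex functions.
\end{Theorem}
\begin{proof}
It suffices to treat $n=3$, since variables on which $\ph$ does not depend can be added. Put
\[
a(s):=\sqrt{1+s^2},\qquad A(s):=\int_0^sa(r)\,dr,\qquad F(s):=\int_0^s\arctan r\,dr .
\]
For $p\in\R^2$ define
\[
f(p):=A(p_1)A(p_2),\qquad g(p):=F(p_1)-2F(p_2),\qquad W:=\{(p,-g(p))\mid p\in\R^2\}.
\]

We first verify (i). A vertical line meets $W$ once. Along a line $p=p^0+sd$ with $d\ne0$, the second derivative of $g$ is
\[
\frac{d_1^2(1+p_2^2)-2d_2^2(1+p_1^2)}{(1+p_1^2)(1+p_2^2)} .
\]
If $d_1d_2=0$, it never vanishes. Otherwise its numerator is a quadratic in $s$ with leading coefficient $-d_1^2d_2^2$. By Rolle's theorem, $g$ agrees with an affine function of $s$ at no more than four points.

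Next we estimate $M(p,t):=\nabla^2f(p)+t\nabla^2g(p)$ for $t\in\R$. Write $a_i=a(p_i)$ and $D:=\operatorname{diag}(2^{1/4}/a_2,\,2^{-1/4}/a_1)$. Since $F''=a^{-2}$,
\[
DMD=\begin{pmatrix}\tau&1\\1&-\tau\end{pmatrix}+\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix},
\]
where
\[
\tau=\frac{\sqrt2\,t}{a_1^2a_2^2},\qquad\alpha=\frac{\sqrt2\,a'(p_1)A(p_2)}{a_2^2},\qquad\beta=\frac{A(p_1)a'(p_2)}{\sqrt2\,a_1^2}.
\]
We have $|a'|\le1$, and the Cauchy--Schwarz inequality gives
\[
A(s)^2\le s^2+\tfrac13s^4=\tfrac38(1+s^2)^2-\tfrac1{24}(s^2-3)^2\le\tfrac38a(s)^4 .
\]
So $|\alpha|,|\beta|\le\sqrt3/2<7/8$. The first matrix in the sum has eigenvalues $\pm\sqrt{1+\tau^2}$. Hence $DMD$ has one eigenvalue above $1/8$ and one below $-1/8$. Thus $M$ is indefinite, and
\begin{equation}\label{eq:inverse}
\|M(p,t)^{-1}\|\le8\|D\|^2\le8\sqrt2\quad\text{for all }(p,t).
\end{equation}

By Hadamard's theorem, a $\mathcal C^1$ self-map of $\R^2$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism. So for every $(y,t)\in\R^2\times\R$ the equation
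\[
y=\nabla f(p)+t\nabla g(p)
\]
has a unique solution $p=p(y,t)$. It is analytic by the implicit function theorem. Define
\[
\ph(y,t):=\la p,y\ra-f(p)-tg(p),\qquad p=p(y,t).
\]
The right-hand side is stationary in $p$, so $\nabla\ph=(p,-g(p))$. This gives (ii). Differentiating the equation for $p$ gives $\nabla_yp=M^{-1}$ and $\partial_tp=-M^{-1}\nabla g(p)$. Therefore
\[
\nabla^2\ph=J^{\top}M^{-1}J,\qquad J:=\big(\,I\ \ {-\nabla g(p)}\,\big)\in\R^{2\times3}.
\]
The matrix $J$ has rank two and is bounded, because $\arctan$ is bounded. Now (iii) follows from \eqref{eq:inverse} and the indefiniteness of $M$. So $\ph$ is hypoconvex and nonconvex, and it has no subgradient outside $W$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The locally Lipschitz and hypoconvex theorems of \cite{pr} have the same form, but they need very different sets of subgradients. The first needs all but one. For the second, in the absence of lines, variational convexity on a dense set is enough, and so is a nonnegative modulus on an open dense set. When lines are allowed, segments determine the test sets in the plane and do not determine them in higher dimensions.

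\medskip
Two questions remain open. We have not characterized the test sets for the full class $\cH_n$ when $n\ge3$. We also do not know whether, for $n\ge2$, a null set can be an M-test set for the functions in Theorem~\ref{thm:dense}(i). Example~\ref{ex:null} rules this out for $n=1$.

\end{document}
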